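# A Two-Sided Approach to Estimating the Topic Simplex

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a probabilistic topic model, the entrywise ratios of the singular vectors of the expected corpus matrix lie in a simplex, and its vertices are the key to recovering the topics. The vertices are identified if each topic has an anchor word, or if each topic has a pure document. We ask what is gained by having both, and find that the two noise levels multiply. Take $n$ documents of length $N$ on $p$ words. Up to logarithmic factors, anchor words alone cannot give an error below $\sqrt{p/(nN)}$, and pure documents alone cannot give an error below $1/\sqrt N$. With a constant fraction of each, the minimax error is the product of these two numbers, plus the parametric term $1/\sqrt{nN}$. We determine the rate, up to logarithmic factors, for all numbers of anchor words and pure documents from one per topic to a constant fraction. It is attained by a polynomial-time method that knows neither number and needs no separation between anchor and non-anchor words.

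## 1. Introduction

Topic models describe a large collection of texts through a few distributions on the vocabulary. In the pLSI model [10] there are $n$ documents, $p$ words and $K$ topics. The word counts of the documents are independent, with
$$
X_i\sim \mathrm{Multinomial}(N,Aw_i),\qquad 1\le i\le n. \tag{1}
$$
The columns of $A=[A_1,\dots,A_K]\in\mathbb R^{p\times K}$ and $W=[w_1,\dots,w_n]\in\mathbb R^{K\times n}$ are probability vectors. Word $j$ is an *anchor word* of topic $k$ if $A_k(j)$ is the only nonzero entry in row $j$ of $A$. Document $i$ is a *pure document* of topic $k$ if $w_i$ is the basis vector $e_k$.

Ke [14] showed that the entrywise ratios of the left singular vectors of $AW$ lie in a simplex with the anchor words at its vertices, and reduced topic estimation to finding these vertices. Following [7], that paper assumes that every topic has both an anchor word and a pure document, and its simulations vary the fraction of pure documents. However, neither its method nor its bounds exploit the pure documents.

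Later rate-optimal methods keep one of the two conditions. Put
$$
\sigma_w=\sqrt{p/(nN)},\qquad \sigma_d=1/\sqrt N .
$$
These are the noise levels in the position of one word and of one document. Under the anchor-word condition [1, 3, 15, 16], the best general bound that we know of for the vertex error is $\sigma_w\sqrt{\log n}$ [15]. Under the pure-document condition, topic weights are recovered with error $\sigma_d$ up to logarithms [17]. Denoising the points improves the logarithmic factor [13]. Faster rates are known when the other points are separated from the vertices [12].

Either condition identifies the model, so one might expect that having both gives the better of the two errors. Our main finding is that it gives their *product*. There are two reasons.

- An anchor word never occurs in a pure document of another topic. Counts with small means have small variances, so nearly pure documents measure the purity of a word with unusually little noise.
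- In the same way, nearly anchor words measure the purity of a document with little noise. The two measurements can be alternated, and each improves the other.

The table shows the resulting minimax vertex errors when $n=p\ge N$, with logarithmic factors omitted.

| Assumed for each topic | No pure document | One pure document | A constant fraction |
|---|---|---|---|
| **No anchor word** | not identifiable | $\gtrsim N^{-1/2}$ | $\gtrsim N^{-1/2}$ |
| **One anchor word** | $\gtrsim N^{-1/2}$ | $N^{-1/2}$ | $N^{-3/4}$ |
| **A constant fraction** | $\gtrsim N^{-1/2}$ | $N^{-3/4}$ | $N^{-1}$ |

The same rates govern two quantities often reported in applications: the share of a topic in a given group of documents, and the probability that a topic gives to a list of words.

Section 2 describes the geometry without noise, and Section 3 gives the method. Section 4 states the upper and lower bounds. Section 5 discusses related work, and Section 6 contains the proofs.

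## 2. The two-sided structure (idealized case)

Let $a_j^\top$ be row $j$ of $pA$, and put
$$
\Omega=pAW=(a_j^\top w_i)_{j,i},\qquad \Sigma_A=pA^\top A,\qquad \Sigma_W=n^{-1}WW^\top .
$$
We fix $K\ge2$ and a constant $0<c_0\le 1/(5K)$, and assume
$$
c_0\le\|a_j\|_1\le c_0^{-1},\qquad \lambda_{\min}(\Sigma_A)\ge c_0,\qquad \lambda_{\min}(\Sigma_W)\ge c_0,\qquad \min_{k,l}\Sigma_A(k,l)\ge c_0. \tag{2}
$$
Positive constants $c$ and $C$ depend only on $(K,c_0)$.

We recall the simplex of [14]. Write the first $K$ left singular vectors of $AW$ as $AV$, with the first one positive. The vertices are
$$
v_k^*=\big(V(k,2),\dots,V(k,K)\big)^\top/\,V(k,1),\qquad 1\le k\le K.
$$
Singular values may be tied, so we consider the vertices up to a common orthogonal transformation.

Let $\mathcal U$ be the open set of pairs $(\Sigma_A,\Sigma_W)$ of positive definite matrices for which $\Sigma_W\Sigma_A$ has positive entries. For such a pair, let $x$ be the Perron vector of $\Sigma_W\Sigma_A$, scaled so that $x^\top\Sigma_Ax=1$. Put
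$$
\Gamma=\mathrm{diag}(x)^{-1}(\Sigma_A^{-1}-xx^\top)\,\mathrm{diag}(x)^{-1},\qquad \Phi(\Sigma_A,\Sigma_W)=\Gamma_1\Gamma_{11}^{-1/2}.
$$
Here $\Gamma_1$ consists of the first $K-1$ columns of $\Gamma$, and $\Gamma_{11}$ of the first $K-1$ rows of $\Gamma_1$.

**Lemma 1 (The simplex).** *The map $\Phi$ is well defined and smooth on $\mathcal U$. Under (2), the pair $(\Sigma_A,\Sigma_W)$ lies in a fixed compact subset of $\mathcal U$, and the rows of $\Phi(\Sigma_A,\Sigma_W)$ are $v_1^*,\dots,v_K^*$ up to a common orthogonal transformation.*

**Definition 1.** The *impurity* of a nonzero vector $x\in\mathbb R_+^K$ for topic $k$ is $\iota_k(x)=1-x(k)/\|x\|_1$.

Suppose we have $K$ groups of documents of equal size, where group $l$ is nearly pure for topic $l$ and has average weight vector $b_l$. Define
$$
\rho_k(x)=1-\frac{b_k^\top x}{b^\top x},\qquad b=b_1+\dots+b_K .
$$
Then $\rho_k(a_j)$ is the probability that an occurrence of word $j$ in these groups falls outside group $k$. The same formula applies when the $b_l$ are averages over groups of words and $x=w_i$.

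**Lemma 2 (Key observation).** *Let $x,b_1,\dots,b_K\in\mathbb R^K_+$ have $\ell_1$ norms in $[c_0,c_0^{-1}]$. Suppose $\iota_l(b_l)\le\varepsilon\le c_0^2/(8K)$ for all $l$. Then $b^\top x\ge c$, and for every $k$,*
$$
\rho_k(e_k)\le C\varepsilon,\qquad \rho_k(x)-\rho_k(e_k)\ge c\,\iota_k(x).
$$

The second inequality says that anchor words minimize $\rho_k$ exactly, although the groups are impure. The first says that the minimum is small, so that it is observed with small variance.

Here is the heuristic that Section 4 makes precise. Suppose anchor words and pure documents are plentiful. Documents of impurity $\varepsilon_d$ then reveal words of impurity about $\sigma_w\sqrt{\varepsilon_d}+\sigma_w^2$. Words of impurity $\varepsilon_w$ reveal documents of impurity about $\sigma_d\sqrt{\varepsilon_w}+\sigma_d^2$. When $\sigma_w\le\sigma_d$, the fixed point is $\varepsilon_d\asymp\sigma_d^2$ and $\varepsilon_w\asymp\sigma_w\sigma_d$.

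## 3. An SVD-based method

Let $L=\log(npN)$ and $T=\lceil L\rceil$. The method maintains sets $\mathcal J_k$ of candidate anchor words and sets $\mathcal I_k$ of candidate pure documents. It also maintains numbers $\varepsilon_w,\varepsilon_d$ that bound their impurities up to a constant. At any stage, write
$$
\hat\alpha=\min_k|\mathcal J_k|/p,\qquad \hat\beta=\min_k|\mathcal I_k|/n .
$$

**The method.** Input: the counts and $K$. If some step is undefined, the output is arbitrary.

**Step 0 (Splitting).** Put the words of each document in random order and deal them into $T+4$ folds. The fold sizes are independent Poisson variables, with mean $N/16$ for folds 1 to 4 and mean $N/(4T)$ for the others. Let $Y_r$ be the $p\times n$ count matrix of fold $r$. For $r\le4$, put $\hat\Omega_r=(16p/N)Y_r$.

**Step 1 (SVD).** Let $F\in\mathbb R^{p\times K}$ and $G\in\mathbb R^{n\times K}$ contain the first $K$ left and right singular vectors of $Y_1$, multiplied by $\sqrt p$ and $\sqrt n$ respectively. Shrink every row longer than $\sqrt L$ to that length. Denote the rows by $F_j$ and $G_i$, and put $M_r=F^\top\hat\Omega_rG/(np)$.

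**Step 2 (Rough vertices).** Compute
$$
\hat r_j=\frac{\sum_iY_2(j,i)G_i}{\sum_iY_2(j,i)},\qquad \hat r_i'=\frac{\sum_jY_2(j,i)F_j}{\sum_jY_2(j,i)} .
$$
Apply successive projection [9] to each cloud, obtaining $\hat z_1,\dots,\hat z_K$ and $\hat z'_1,\dots,\hat z'_K$. Relabel the second list so that $l=k$ maximizes $\hat z_k^\top M_2^{-1}\hat z_l'$. Set $\varepsilon_w=L\sigma_w$, $\varepsilon_d=L\sigma_d$, and
$$
\mathcal J_k=\{j:\|\hat r_j-\hat z_k\|\le\varepsilon_w\},\qquad \mathcal I_k=\{i:\|\hat r'_i-\hat z'_k\|\le\varepsilon_d\}.
$$

**Step 3 (Elimination).** Run $T$ rounds, each on a new fold among $5,\dots,T+4$. All updates in a round use the sets and numbers from the start of that round.

- Let $Z_j(l)$ be the count of word $j$ in the first $\hat\beta n$ documents of $\mathcal I_l$, and let $Z_j=\sum_lZ_j(l)$. For each $k$, give word $j$ the interval
$$
\sqrt{1-Z_j(k)/Z_j}\ \pm\ \sqrt{2L/Z_j},
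$$
or the whole line if $Z_j=0$. Remove $j$ from $\mathcal J_k$ if its interval lies entirely to the right of that of another word.
- Update the sets $\mathcal I_k$ in the same way, using the first $\hat\alpha p$ words of each $\mathcal J_l$.
- With $\hat u_w=L^2\sigma_w^2/\hat\beta$ and $\hat u_d=L^2\sigma_d^2/\hat\alpha$, update
$$
\varepsilon_w\leftarrow\varepsilon_w\wedge\sqrt{\hat u_w(\varepsilon_d\vee\hat u_w)},\qquad \varepsilon_d\leftarrow\varepsilon_d\wedge\sqrt{\hat u_d(\varepsilon_w\vee\hat u_d)} .
$$

**Step 4 (Change of basis).** Let $E_J$ and $E_I$ have columns $\mathbf 1_{\mathcal J_k}/|\mathcal J_k|$ and $\mathbf 1_{\mathcal I_k}/|\mathcal I_k|$. Form the $K\times K$ matrices
$$
S=E_J^\top\hat\Omega_3G/n,\qquad R=(F^\top\hat\Omega_3E_I/p)^{-1}M_3,\qquad H=E_J^\top\hat\Omega_3E_I ,
$$
and the numbers
$$
\zeta_w=(\hat\alpha nN)^{-1/2},\quad \zeta_d=(\hat\beta nN)^{-1/2},\quad \omega=(\hat\alpha\hat\beta nN)^{-1},\quad \kappa=\sqrt{(\varepsilon_w\vee\varepsilon_d)\,\omega}+\omega .
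$$
Let $\tilde Q$ be the candidate with the smallest score below, and call that score $\hat\varepsilon$.

| Candidate | $S$ | $R$ | $HR$ | $H^{-1}S$ |
|---|---|---|---|---|
| Score | $\varepsilon_w+\zeta_w$ | $\varepsilon_d+\zeta_d$ | $\varepsilon_w+\kappa+\zeta_d$ | $\varepsilon_d+\kappa+\zeta_w$ |

With the row vector $y=\mathbf 1^\top\hat\Omega_3G/(np)$, put $\hat Q=\mathrm{diag}(y\tilde Q^{-1})\tilde Q$ and $\hat U=M_3\hat Q^{-1}$.

**Step 5 (Output).** For $r=3,4$, let
$$
\hat A^{(r)}=\hat\Omega_rG\hat Q^{-1}/(np),\qquad \hat W^{(r)}=\hat U^{-1}F^\top\hat\Omega_r/p .
$$
Let $\hat\Sigma_A$ and $\hat\Sigma_W$ be the symmetric parts of $p\hat A^{(3)\top}\hat A^{(4)}$ and $\hat W^{(3)}\hat W^{(4)\top}/n$. Output $\hat A=\hat A^{(3)}$, $\hat W=\hat W^{(3)}$, and the rows $\hat v_k$ of $\Phi(\hat\Sigma_A,\hat\Sigma_W)$.

**Remark.** Step 4 estimates $Q=WG/n$. The candidate $S$ uses the selected words and $R$ uses the selected documents. One side may have purer sets while the other has larger sets. The table of cross counts $H$ lets us combine the small bias of the former with the small variance of the latter.

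## 4. Asymptotic analysis

We let $n,p\to\infty$, with
$$
\min\{N,\ nN/p\}\ge L^3 . \tag{3}
$$
Let $\Theta(\alpha,\beta)$ be the set of pairs $(A,W)$ satisfying (2) in which each topic has at least $\alpha p$ anchor words and at least $\beta n$ pure documents. Here $\alpha p$ and $\beta n$ are integers that may vary with $n$. The other words and documents may be arbitrarily close to pure. All $O_P$ and $o(1)$ statements are uniform over this class.

**Definition 2.** Let $\zeta_n=\{(\alpha\vee\beta)nN\}^{-1/2}$. For $\alpha,\beta>0$, let
$$
\delta_n=\min\left\{\sigma_w,\ \sigma_d,\ \frac{\sigma_w\,\sigma_d}{\sqrt{(\alpha\vee\sigma_d)(\beta\vee\sigma_w)}}\right\}.
$$
The third term equals $\sqrt{u_wu_d}$, where $u_w=\sigma_w\wedge(\sigma_w^2/\beta)$ and $u_d=\sigma_d\wedge(\sigma_d^2/\alpha)$. Put $\delta_n=\sigma_w$ if $\beta=0$, and $\delta_n=\sigma_d$ if $\alpha=0$.

For fixed vectors $f\in[-1,1]^p$ and $g\in[-1,1]^n$, we use the losses
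$$
\mathcal L_V=\min_{O\text{ orthogonal}}\max_k\|\hat v_k-Ov_k^*\|,\qquad \mathcal L_A=\|(\hat A-A)^\top f\|,\qquad \mathcal L_W=n^{-1}\|(\hat W-W)g\| .
$$
All losses are understood up to a relabeling of the topics.

We say that the sets are *valid* if, for every $k$, $\mathcal J_k$ contains all anchor words of topic $k$, $\mathcal I_k$ contains all its pure documents, and
$$
\max_{j\in\mathcal J_k}\iota_k(a_j)\le C_*\varepsilon_w,\qquad \max_{i\in\mathcal I_k}\iota_k(w_i)\le C_*\varepsilon_d .
$$
Here $C_*$ is a sufficiently large constant. In the next three results we assume (1), (3) and $(A,W)\in\Theta(\alpha,\beta)$ with $\alpha,\beta>0$.

**Lemma 3 (Initialization).** *With probability $1-o(1)$, the matrices $U=F^\top A$ and $Q=WG/n$ and their inverses have norm at most $C$, and the sets of Step 2 are valid after a relabeling of the topics.*

**Lemma 4 (Elimination).** *With probability $1-o(1)$, the sets remain valid after every round. On this event, if $u_w\le u_d$ and $u_w<\sigma_w$, then at the end of Step 3,*
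$$
\varepsilon_w\vee\varepsilon_d\le3L^2u_d,\qquad \varepsilon_w\le2L^2\sqrt{u_wu_d}.
$$
*The same holds with the subscripts $w$ and $d$ exchanged.*

**Theorem 1 (Error rate).** *The method of Section 3 satisfies*
$$
\mathcal L_V+\mathcal L_A+\mathcal L_W=O_P(L^2\delta_n+\zeta_n).
$$
*Moreover,*
$$
\sum_k\|\hat A_k-A_k\|_1=O_P(\sigma_w+L^2\delta_n),\qquad \frac1n\sum_i\|\hat w_i-w_i\|_1=O_P(\sigma_d+L^2\delta_n).
$$

**Theorem 2 (Lower bound).** *Assume (1) and (3). Let $\alpha,\beta\in[0,1/(500K)]$, not both zero. There are vectors $f,g$ with entries in $\{0,1\}$ such that, for all large $n$ and each $\mathcal L\in\{\mathcal L_V,\mathcal L_A,\mathcal L_W\}$, every estimator satisfies*
$$
\sup_{\Theta(\alpha,\beta)}\mathbb P\big\{\mathcal L\ge c\,(L^{-3}\delta_n+\zeta_n)\big\}\ge\tfrac14 .
$$

So for $\alpha,\beta>0$, the minimax rate is $\delta_n+\zeta_n$ up to logarithms. The proof shows that $\zeta_n$ is unavoidable even when the anchor words and pure documents are known. We note three consequences.

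1. If $\alpha$ and $\beta$ are positive constants, the rate is $\sigma_w\sigma_d+(nN)^{-1/2}$. If either condition is dropped, the error is at least of order $\sigma_w/L^3$ or $\sigma_d/L^3$.
2. If $\alpha$ and $\beta$ are positive constants and $N\ge pL^4$, the minimax rate is exactly $(nN)^{-1/2}$, with no logarithmic gap.
3. Suppose $\beta$ is a positive constant, each topic has an anchor word, and $N\ge L^8$. Then the $\ell_1$ error of $\hat A$ is $O_P(\sqrt{p/(nN)})$. In this setting, this removes the factor $\sqrt{\log n}$ from the bound in [15].

**Remark (Unequal word frequencies).** Apart from the bound on $\mathcal L_V$, Theorem 1 extends to words of very different frequencies. Assume only that $\|a_j\|_1$, $\lambda_{\min}(\Sigma_W)$ and $\lambda_{\min}(p^{-1}\sum_ja_ja_j^\top/\|a_j\|_1)$ are at least $c_0$.

Take one extra fold of mean size $N/16$, and let $t_j$ be $p$ times the share of word $j$ in it, rounded up. Then $p\le\sum_jt_j\le2p$. By (3) and Chernoff's bound, $t_j\asymp\|a_j\|_1$ for all $j$ with probability $1-o(1)$. In the other folds, assign each occurrence of word $j$ at random to one of $t_j$ copies. The new model satisfies the first three conditions of (2) with another constant, and the fourth is used only in Lemma 1. We run the method and add up the rows of $\hat A$ over copies. Up to a constant, $\alpha$ becomes the smallest total probability that a topic gives to its anchor words.

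## 5. Discussions

Anchor words and pure documents are interchangeable for identifiability, but they complement each other for estimation. Together they locate the simplex far more accurately than the noise level of any one word or document.

Several ingredients come from earlier work.

- The simplex is due to Ke [14], and normalization by ratios is due to Jin [11].
- The closest algorithm is that of Bansal, Bhattacharyya and Kannan [2]. It uses clusters of documents to find "catchwords", and then uses those to find nearly pure documents. This is one pass of the alternation, with an $\ell_1$ guarantee under a dominant-topic condition.
- Pan and Ng [19] study matrices that are separable on both sides. They prove uniqueness results and propose an algorithm that alternates between selecting rows and columns. Nearly pure documents are screened in a different model in [4].
- Elimination by confidence intervals is standard for bandit problems [8].
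- Moment matching is a standard tool for lower bounds [5, 18]. Carpentier et al. [6] combine it with Chebyshev polynomials for the smallest mean in a Gaussian sequence, which is the one-sided analogue of our problem.

To our knowledge, the product rate and its dependence on $(\alpha,\beta)$ are new. The lower bound also needs an additional idea. Revealing $W$ would make the words independent, but it would also reveal the pure documents and make the problem too easy. We therefore pass through an intermediate model that has neither anchor words nor pure documents.

The results have limitations. A factor $L^5$ separates the upper and lower bounds in the term $\delta_n$. We take $K$ fixed and use the exact zeros in the two conditions. Finally, the sample splitting is chosen to simplify the proofs, and we have not studied the method numerically.

## 6. Proofs

We use three published results.

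**Bernstein's inequality** [20]. Let $Z$ be a sum of independent centered $d_1\times d_2$ random matrices of norm at most $b$, and let $v=\|\mathbb EZZ^\top\|\vee\|\mathbb EZ^\top Z\|$. Then
$$
\mathbb P(\|Z\|>x)\le(d_1+d_2)\exp\{-x^2/(2v+2bx/3)\}.
$$
A Poisson variable is a weak limit of binomials. So the bound also holds for a linear combination of independent centered Poisson variables whose coefficients have norm at most $b$.

**Wedin's theorem** [21]. Suppose a matrix of rank $K$ is perturbed in norm by at most $\epsilon$ times its $K$th singular value, with $\epsilon\le1/2$. Then the matrix of its first $K$ left (or right) singular vectors changes by at most $C\epsilon$ in Frobenius norm, up to an orthogonal factor.

**Successive projection** [9]. Let $Z=[z_1,\dots,z_K]$ satisfy $\|Z\|,\|Z^{-1}\|\le C$. Suppose the input points are within $\epsilon$ of points in the convex hull of the $z_k$, and the latter points include every $z_k$. If $\epsilon$ is below a small constant, the output is within $C'\epsilon$ of $z_1,\dots,z_K$, up to order.

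### 6.1. Proofs of Lemmas 1 and 2

*Lemma 1.* On $\mathcal U$ the Perron root is simple, so $x$ is positive and depends smoothly on the pair. Since $x^\top\Sigma_Ax=1$, the matrix $\Gamma$ is positive semidefinite, with kernel spanned by $\mathrm{diag}(x)\Sigma_Ax$. The vector $\Sigma_Ax$ is the left Perron vector of $\Sigma_W\Sigma_A$, so it has no zero entry. Hence $\Gamma_{11}$ is positive definite and $\Phi$ is smooth. Under (2), both matrices are bounded and the entries of $\Sigma_W\Sigma_A$ are at least $c_0^2$. This gives the compactness claim.

We have $(AW)(AW)^\top A=(n/p)A\Sigma_W\Sigma_A$, so the first column of $V$ is $\sqrt p\,x$. Orthonormality of $AV$ gives $VV^\top=p\Sigma_A^{-1}$. Therefore
$$
1+v_k^{*\top}v_l^*=\frac{\Sigma_A^{-1}(k,l)}{x(k)x(l)},
$$
and $\Gamma$ is the Gram matrix of the vertices. As $\Gamma$ has rank $K-1$, it is also the Gram matrix of the rows of $\Phi$. ∎

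*Lemma 2.* We have $b_l(l)\ge c_0/2$, and $b_l(k)\le\varepsilon/c_0$ for $k\ne l$. Thus $c_0/2\le b(l)\le K/c_0$ and $b^\top x\ge c_0^2/2$. It follows that $\rho_k(e_k)\le2K\varepsilon/c_0^2\le1/4$, and that $\rho_k(e_l)\ge1-2\varepsilon/c_0^2\ge3/4$ for $l\ne k$. Now $\rho_k(x)=\sum_l\pi(l)\rho_k(e_l)$, with weights $\pi(l)=b(l)x(l)/b^\top x$. Hence
$$
\rho_k(x)-\rho_k(e_k)\ge\frac{1-\pi(k)}2\ge\frac{c_0^2}{4K}\,\iota_k(x).\qquad∎
$$

### 6.2. Proof of Lemma 3

Extend each document to an infinite i.i.d. sequence of words. The folds use a Poisson$(N/2)$ number of words from each document. So with probability at least $1-ne^{-cN}=1-o(1)$, they use only observed words. We may therefore treat all $Y_r(j,i)$ as independent Poisson variables. Their means are $\mu\Omega(j,i)$ with $\mu=N/(16p)$ for $r\le4$, and $N\Omega(j,i)/(4Tp)$ otherwise. For $r\le 4$ and fixed vectors $x,x'$,
$$
\mathrm{Var}(x^\top\hat\Omega_rx')=\frac{16p}N\sum_{j,i}x(j)^2x'(i)^2\,\Omega(j,i)\le\frac{Cp}N\|x\|^2\|x'\|^2 . \tag{4}
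$$
The columns of $F$ and $G$ have norms at most $\sqrt p$ and $\sqrt n$.

*Step 1.* By (2), the $K$th singular value of $\mu\Omega$ is at least $c_0\mu\sqrt{np}$. With probability $1-o(1)$, Bernstein's inequality gives
$$
\|Y_1-\mu\Omega\|\le C\big(\sqrt{L\mu(n\vee p)}+L\big).
$$
The ratio of the second bound to the first is at most $C\sqrt L(\sigma_w\vee\sigma_d)+CL\sigma_w\sigma_d=o(1)$. By Wedin's theorem, before shrinking,
$$
\|G-W^\top\Sigma_W^{-1/2}O\|_F=o(\sqrt n)
$$
for an orthogonal $O$. The rows of $W^\top\Sigma_W^{-1/2}O$ have norm at most $c_0^{-1/2}\le\sqrt L$, so shrinking preserves this bound. Hence $Q=\Sigma_W^{1/2}O+o(1)$. Likewise $U=O'\Sigma_A^{1/2}+o(1)$ for an orthogonal $O'$. This proves the first claim.

*Step 2.* Condition on $Y_1$. Let $\bar w=W\mathbf 1/n$, and note that $\bar w(k)\ge\Sigma_W(k,k)\ge c_0$. After division by $\mu n$, the numerator and denominator of $\hat r_j$ have means $Q^\top a_j$ and $\bar w^\top a_j\ge c_0^2$. By Bernstein's inequality, with probability $1-o(1)$ all their deviations are at most $C(\sqrt L\sigma_w+L^{3/2}\sigma_w^2)\le C\sqrt L\sigma_w$. So $\hat r_j$ is within $C\sqrt L\sigma_w$ of
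$$
\sum_k\pi_j(k)z_k,\qquad\text{where}\quad z_k=\frac{Q^\top e_k}{\bar w(k)},\quad \pi_j(k)=\frac{\bar w(k)a_j(k)}{\bar w^\top a_j}.
$$
Successive projection gives $\|\hat z_k-z_k\|\le C\sqrt L\sigma_w$ after relabeling. Since $L\to\infty$, the set $\mathcal J_k$ contains all anchor words of topic $k$. The matrix $[z_1,\dots,z_K]$ has a bounded inverse, so every $j\in\mathcal J_k$ satisfies $\|\pi_j-e_k\|\le CL\sigma_w$. Hence $\iota_k(a_j)\le CL\sigma_w$.

The same argument applies to the documents, with $\sigma_d$ in place of $\sigma_w$ and with vertices $z_l'=Ue_l$. Finally, $M_2=UQ+o_P(1)$ by (4), and
$$
z_k^\top(UQ)^{-1}z_l'=1\{k=l\}/\bar w(k).
$$
So the two lists are matched correctly with probability $1-o(1)$. ∎

### 6.3. Proof of Lemma 4

Condition on the past, and suppose the sets are valid at the start of a round. We treat the word update. The document update is identical.

The impurity bound $C_*\varepsilon_d\le C_*L\sigma_d$ tends to zero. So the sets $\mathcal I_l$ are disjoint, and Lemma 2 applies to the average weight vectors $b_l$ of the documents used. Given $Z_j$, the count $Z_j-Z_j(k)$ is Binomial$(Z_j,\rho_k(a_j))$.

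The Kullback–Leibler divergence between Bernoulli$(s)$ and Bernoulli$(t)$ is at least $(\sqrt s-\sqrt t)^2$. By Chernoff's bound, the interval of word $j$ therefore misses $\sqrt{\rho_k(a_j)}$ with probability at most $2e^{-2L}$. Suppose no interval misses. Anchor words minimize $\rho_k$, so none of them is removed.

Next, $Z_j$ is Poisson with mean
$$
\frac{\hat\beta nN}{4Tp}\,b^\top a_j\ge \frac{cL}{\hat u_w}.
$$
Suppose $\hat u_w$ is below a small constant. Then $Z_j$ is at least half its mean except with probability $e^{-2L}$, and in that case its interval has length at most $C\sqrt{\hat u_w}$. Comparing a surviving word $j\in\mathcal J_k$ with an anchor word gives
$$
\sqrt{\rho_k(a_j)}\le\sqrt{\rho_k(e_k)}+C\sqrt{\hat u_w}.
$$
Squaring and applying Lemma 2,
$$
\iota_k(a_j)\le C_1\big(\sqrt{C_*\varepsilon_d\hat u_w}+\hat u_w\big),
$$
where $C_1$ does not depend on $C_*$. If $\hat u_w$ exceeds the small constant, this inequality is trivial for large $C_1$. For $C_*\ge1\vee4C_1^2$, the right side is at most $C_*\sqrt{\hat u_w(\varepsilon_d\vee\hat u_w)}$. The old bound still holds because the sets only shrink. So validity is preserved, and the total failure probability is at most $CT(n+p)e^{-2L}=o(1)$.

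It remains to solve the recursion. Validity gives $\hat\alpha\ge\alpha$ and $\hat\beta\ge\beta$. Let $u_*=L^2(u_w\vee u_d)$, and let $m_r=\max\{\varepsilon_w,\varepsilon_d,u_*\}$ after $r$ rounds.

If $u_w=\sigma_w$, then $\varepsilon_w\le L\sigma_w\le u_*$ throughout. Otherwise $\hat u_w\le L^2u_w\le u_*$, and after round $r+1$,
$$
\varepsilon_w\le\sqrt{L^2u_w\,m_r}. \tag{5}
$$
The same alternatives hold for $\varepsilon_d$. Hence $m_{r+1}\le\sqrt{u_*m_r}$. Since $u_*\ge1/N$ and $\varepsilon_w,\varepsilon_d\le1$, we have $m_0/u_*\le e^L$. Therefore
$$
m_T\le m_{T-1}\le u_*\exp(L2^{1-T})\le3u_* .
$$
Together with (5) for $r=T-1$, this proves the lemma. ∎

### 6.4. Proof of Theorem 1

Condition on all folds except 3 and 4, and work on the events of Lemmas 3 and 4. The four scores are then fixed.

*The smallest score.* We show that
$$
(nN)^{-1/2}\le\hat\varepsilon\le CL^2\delta_n+\zeta_n . \tag{6}
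$$
The first inequality is clear. Since $\hat\alpha\ge1/p$ and $\hat\beta\ge1/n$, we have $\zeta_w\le\sigma_w$ and $\zeta_d\le\sigma_d$. The scores of $S$ and $R$ then give
$$
\hat\varepsilon\le(L+1)(\sigma_w\wedge\sigma_d)=o(1).
$$
This proves (6) unless $\delta_n=\sqrt{u_wu_d}<\sigma_w\wedge\sigma_d$.

In that case, suppose by symmetry that $u_w\le u_d$. Then $u_w\le\delta_n<\sigma_w$, so $u_w=\sigma_w^2/\beta\ge\omega$. Lemma 4 gives $\varepsilon_w+\kappa\le CL^2\delta_n$. The smaller of the scores of $S$ and $HR$ is thus at most $CL^2\delta_n+(\zeta_w\wedge\zeta_d)$. Since $\zeta_w\wedge\zeta_d\le\zeta_n$, (6) follows.

*The candidates.* Put $P=E_J^\top(pA)$ and $B=WE_I$. By validity, their diagonal entries lie in $[c,C]$. Their off-diagonal entries are at most $C\varepsilon_w$ and $C\varepsilon_d$ respectively. By (4),
$$
S=PQ+O_P(\zeta_w),\qquad F^\top\hat\Omega_3E_I/p=UB+O_P(\zeta_d),\qquad M_3=UQ+O_P\big((nN)^{-1/2}\big).
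$$
Hence $R=B^{-1}Q+O_P(\zeta_d)$.

If a candidate involving $H$ is chosen, then $\omega\le\kappa\le\hat\varepsilon=o(1)$. The matrix $H$ has mean $PB$, and the equality in (4) gives
$$
\mathrm{Var}\,H(k,l)\le16\,\omega\,(PB)(k,l).
$$
Off the diagonal, $(PB)(k,l)\le C(\varepsilon_w\vee\varepsilon_d)$. Let $D$ be the diagonal matrix with entries $H(k,k)/(PB)(k,k)=1+O_P(\sqrt\omega)$. Then $H-DPB$ and $H-PBD$ vanish on the diagonal and are $O_P(\kappa)$ off it. Consequently,
$$
HR=DPQ+O_P(\kappa+\zeta_d),\qquad H^{-1}S=D^{-1}B^{-1}Q+O_P(\kappa+\zeta_w).
$$

In all four cases, $\tilde Q=\Lambda Q+O_P(\hat\varepsilon)$ for a diagonal matrix $\Lambda$ whose diagonal entries lie in $[c,C]$ with probability $1-o(1)$. The columns of $A$ sum to one, so $y=\mathbf 1^\top Q+O_P((nN)^{-1/2})$. Thus $y\tilde Q^{-1}=\mathbf 1^\top\Lambda^{-1}+O_P(\hat\varepsilon)$, and
$$
\hat Q=Q+O_P(\hat\varepsilon),\qquad \hat U=U+O_P(\hat\varepsilon). \tag{7}
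$$

*The output.* Write
$$
\hat A^{(r)}=(AQ+E_r)\hat Q^{-1},\qquad \hat W^{(r)}=\hat U^{-1}(UW+E_r').
$$
The matrix $E_r$ has independent centered rows, and $E'_r$ has independent centered columns. By (4), their entries have variances at most $C/(npN)$ and $C/N$ respectively.

It follows that $f^\top E_r$, $pA^\top E_r$, $E_r'g/n$ and $E_r'W^\top/n$ are all $O_P((nN)^{-1/2})$. Folds 3 and 4 are independent, so the entries of $pE_3^\top E_4$ and $E_3'E_4'^\top/n$ are centered. Their variances are at most $C\sigma_w^2/(nN)$ and $C\sigma_d^2/(nN)$.

With (7), this shows that $\mathcal L_A$, $\mathcal L_W$, $\|\hat\Sigma_A-\Sigma_A\|$ and $\|\hat\Sigma_W-\Sigma_W\|$ are $O_P(\hat\varepsilon)$. Lemma 1 gives the same bound for $\mathcal L_V$, and (6) proves the first claim.

Finally, $\mathbb E\sum_{j,k}|E_3(j,k)|\le C\sigma_w$ and $n^{-1}\mathbb E\sum_{k,i}|E_3'(k,i)|\le C\sigma_d$. Since $\zeta_n\le\sigma_w\wedge\sigma_d$, the two $\ell_1$ bounds follow from (6) and (7). ∎

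### 6.5. Proof of Theorem 2

We first give two moment-matching lemmas of a standard type [5, 6, 18].

**Lemma 5.** *Let $\eta>0$ and $|h_0-h_1|\le\eta/2$, and put $h=h_0\wedge h_1$. There are probability measures $\nu_0,\nu_1,\nu_*$ with equal moments up to order $T$ such that:*

- *for $b=0,1$, the measure $\nu_b$ is supported in $[h-4T^2\eta,\,h_b]$ and has mass at least $1/4$ at $h_b$;*
- *the measure $\nu_*$ is supported in $[h-4T^2\eta,\,h-\eta/2]$.*

*Proof.* Let $\mathcal C$ be the Chebyshev polynomial of degree $T$, transported to $[\eta,4T^2\eta]$. Let $x_0<\dots<x_T$ be its extremal points, and let $\ell_i$ be the Lagrange polynomials for these points. The numbers $\ell_i(0)$ sum to one and alternate in sign. Hence
$$
\sum_i|\ell_i(0)|=|\mathcal C(0)|=\cosh\Big(2T\operatorname{artanh}\frac1{2T}\Big)\le\cosh(4/3)\le3 .
$$
Consider the signed measure with mass $1$ at $0$ and mass $-\ell_i(0)$ at $x_i$. It annihilates polynomials of degree at most $T$. Its positive and negative parts have equal mass, which is at most 2. Normalize them to be the laws of $\xi$ and $\xi'$. These variables have equal moments up to order $T$. Moreover, $\mathbb P(\xi=0)\ge1/2$ and $\xi'\ge\eta$.

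Let $\nu_b$ be the equal mixture of the laws of $h_b-\xi$ and $h_{1-b}-\xi'$. Let $\nu_*$ be the equal mixture of the laws of $h_0-\xi'$ and $h_1-\xi'$. These measures have the stated properties. ∎

**Lemma 6.** *Let $\mathbb P_x$ be a product of Poisson laws with means $\lambda_i+(x-x_0)\gamma_i$, where $\lambda_i>0$, and let $\mathcal F=\sum_i\gamma_i^2/\lambda_i$. Let $\nu,\nu'$ be probability measures on $[x_0-r,x_0+r]$ with equal moments up to order $T$. Suppose the means are nonnegative on their supports and $\mathcal Fr^2\le1$. Then the mixtures $\int\mathbb P_x\,d\nu$ and $\int\mathbb P_x\,d\nu'$ are within $(T!)^{-1/2}$ in total variation.*

*Proof.* A direct calculation gives $\int d\mathbb P_x\,d\mathbb P_{x'}/d\mathbb P_{x_0}=\exp\{\mathcal F(x-x_0)(x'-x_0)\}$. By the Cauchy–Schwarz inequality,
$$
4\,\mathrm{TV}^2\le\sum_{k>T}\frac{\mathcal F^k}{k!}\Big(\int(x-x_0)^k\,d(\nu-\nu')\Big)^2\le4\sum_{k>T}\frac1{k!}\le\frac4{T!}.\qquad∎
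$$

**A submodel.** Divide the words into $\lfloor p/K\rfloor$ groups of size $K$, and the documents into $\lfloor n/K\rfloor$ groups of size $K$. For the $k$th word of group $s$ and the $l$th document of group $t$, set
$$
a=(1-\theta_s)\mathbf 1+K\theta_se_k,\qquad w=(1-\phi_t)\mathbf 1/K+\phi_te_l,\qquad \theta_s,\phi_t\in[0,1].
$$
Leftover words have $a=\mathbf 1$, and leftover documents have $w=\mathbf 1/K$. The columns of $A$ and $W$ are probability vectors. A group with $\theta_s=1$ supplies an anchor word for each topic, and a group with $\phi_t=1$ supplies a pure document for each topic. The entries of $\Omega$ equal 1 in leftover rows and columns. Otherwise they equal
$$
a^\top w=1+\theta_s\phi_t\,(K\,1\{k=l\}-1). \tag{8}
$$

Put $\tau^2=(K/p)\sum_s\theta_s^2$ and $\psi^2=(K/n)\sum_t\phi_t^2$. Then
$$
\Sigma_A=\mathbf{11}^\top+\tau^2(KI-\mathbf{11}^\top),\qquad K^2\Sigma_W=\mathbf{11}^\top+\psi^2(KI-\mathbf{11}^\top).
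$$
In the constructions below, at most a quarter of the $\theta_s$ are $1-o(1)$ and the rest are $1/2+o(1)$. The same holds for the $\phi_t$. So $\tau^2,\psi^2\in[0.2,0.5]$ for large $n$, and (2) holds.

In Lemma 1 we have $x=\mathbf 1/K$, which gives $\|v_k^*\|^2=(K-1)/\tau^2$ for all $k$. Let $f$ and $g$ indicate the first member of every group. The largest coordinates of $A^\top f$ and $Wg/n$ are
$$
\frac1p\sum_s\{1+(K-1)\theta_s\}\qquad\text{and}\qquad\frac1{Kn}\sum_t\{1+(K-1)\phi_t\}.
$$
These quantities do not change under relabeling or rotation. So it suffices to prove the lower bound for each of three *targets*: the averages of $\theta_s^2$, of $\theta_s$, and of $\phi_t$.

We may replace the corpus by independent Poisson counts with means $\mu\Omega(j,i)$, where now $\mu=2N/p$. Indeed, each document then has Poisson$(2N)$ length. With probability $1-o(1)$ all lengths are at least $N$, and subsampling produces (1). By (8), the Poisson model depends only on the products $\theta_s\phi_t$. It is defined whenever these products lie in $[0,1]$.

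**The term $\zeta_n$.** Let $\theta_s=1$ for $s\le\alpha p$, let $\phi_t=1$ for $t\le\beta n$, and set all other values to $1/2$. For the alternative, keep the values equal to 1. Multiply the other $\theta_s$ by $1+\epsilon$ and divide the other $\phi_t$ by $1+\epsilon$.

Each target changes by at least $c\epsilon$. A product $\theta_s\phi_t$ changes only when exactly one of its factors equals 1. This affects at most $K(\alpha+\beta)np$ entries of $\Omega$, all of which are at least $1/4$. The Kullback–Leibler divergence is therefore at most $C(\alpha+\beta)nN\epsilon^2$. Take $\epsilon$ to be a small multiple of $\zeta_n$, so that the total variation is at most $1/4$. Le Cam's two-point argument gives the lower bound $c\zeta_n$.

**The term $\delta_n$.** First let $\alpha,\beta>0$. The Poisson model (8) is symmetric in words and documents, with $\mu n=2\sigma_w^{-2}$ and $\mu p=2\sigma_d^{-2}$. We may therefore assume $u_w\le u_d$, exchanging the two roles in the construction otherwise. Then $\delta_n\le u_d$. For small constants $c_2\le c_1$, set
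$$
\eta_d=c_1u_d/T^2,\qquad \eta_w=c_2\delta_n/T^3\le\eta_d,\qquad \epsilon=\eta_w/2,\qquad h_0=1,\quad h_1=1+\epsilon .
$$
Apply Lemma 5 to $(h_0,h_1,\eta_w)$ to get $\nu_0^w,\nu_1^w,\nu_*^w$. Apply it to $(1/h_0,1/h_1,\eta_d)$ to get $\nu_0^d,\nu_1^d,\nu_*^d$.

Call the first $100\alpha p$ word groups and the first $100\beta n$ document groups *special*. Let $\mathbb M(\nu,\nu')$ be the law of the counts when the special $\theta_s$ are drawn from $\nu$ and the special $\phi_t$ from $\nu'$, all independently, and the other values equal $1/2$. For $b=0,1$, we compare
$$
\mathbb M(\nu_*^w,\nu_*^d),\qquad \mathbb M(\nu_b^w,\nu_*^d),\qquad \mathbb M(\nu_b^w,\nu_b^d).
$$
In all three, $\theta_s\le h_b$ and $\phi_t\le1/h_b$, so the laws are well defined.

*First comparison.* Condition on $\phi$. The word groups are then independent. Apply Lemma 6 to one special word group, with $x_0=1-5T^2\eta_w$ and $r=6T^2\eta_w$. The slopes satisfy $|\gamma_i|\le K\mu$. Under $\nu^d_*$, every special $\phi_t$ is at most $1-\eta_d/2$. So $\lambda_i\ge\mu\eta_d/2$ in special documents, and $\lambda_i\ge\mu/2$ in the others. Hence $\mathcal F\le C\sigma_w^{-2}(1+\beta/\eta_d)$. Using $\delta_n\le\sigma_w$ and $\delta_n^2\le\sigma_w^2u_d/\beta$, we obtain
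$$
\mathcal Fr^2\le Cc_2^2(1+1/c_1).
$$

*Second comparison.* Condition on $\theta$. The document groups are then independent. Apply Lemma 6 to one special document group, with $x_0=1-5T^2\eta_d$ and $r=6T^2\eta_d$. Since $\theta_s\le1+\epsilon$, we have $\lambda_i\ge4\mu T^2\eta_d$ for special words, and $\lambda_i\ge\mu/2$ for the others. Hence $\mathcal F\le C\sigma_d^{-2}\{1+\alpha/(T^2\eta_d)\}$. Using $u_d\le\sigma_d$ and $u_d\le\sigma_d^2/\alpha$, we obtain
$$
\mathcal Fr^2\le C(c_1^2+c_1).
$$

Choose $c_1$ and then $c_2$ so that both bounds are at most 1. Total variation is convex, and it is subadditive over independent groups. By the triangle inequality,
$$
\mathrm{TV}\big(\mathbb M(\nu_0^w,\nu_0^d),\ \mathbb M(\nu_1^w,\nu_1^d)\big)\le2(n+p)(T!)^{-1/2}=o(1). \tag{9}
$$

*The two priors.* Under prior $b$, draw $(\theta,\phi)$ as in $\mathbb M(\nu_b^w,\nu_b^d)$ and use the parameters $(\theta/h_b,\ h_b\phi)$. These lie in $[0,1]$ and have the same products, so (9) applies. Each special group takes the value 1 with probability at least $1/4$. By Chernoff's bound, the model belongs to $\Theta(\alpha,\beta)$ with probability at least $1-2e^{-11}$.

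Because the first two moments match, the prior means of the three targets are $h_b^{-2}m_1$, $h_b^{-1}m_2$ and $h_bm_3$. Here $m_1,m_2,m_3\ge1/4$ do not depend on $b$. So for each target, the two prior means differ by at least $c\epsilon$. The prior standard deviations are at most
$$
CT^2\Big(\frac{\eta_w}{\sqrt p}+\frac{\eta_d}{\sqrt n}\Big)\le C\Big(\frac{\sigma_w}{\sqrt p}+\frac{\sigma_d}{\sqrt n}\Big)\le \frac{C'}{\sqrt{nN}}.
$$

Suppose $\epsilon\ge C_2(nN)^{-1/2}$ for a large constant $C_2$. By Chebyshev's inequality, each target lies within $c\epsilon/4$ of its prior mean with probability at least $0.99$. Suppose an estimator had error below $c\epsilon/4$ with probability above $3/4$ throughout $\Theta(\alpha,\beta)$. Thresholding it would distinguish the two priors, with both error probabilities at most $0.27$. This contradicts (9), and so gives the lower bound $c\delta_n/L^3$.

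If instead $\epsilon<C_2(nN)^{-1/2}$, then $\delta_n/L^3\le C\zeta_n$, and the bound $c\zeta_n$ already proved is enough.

Finally, let $\beta=0$, so that $\delta_n=\sigma_w$. There are no special documents, and the second comparison is not needed. In the first comparison $\mathcal F\le C\sigma_w^{-2}$, and the rest of the argument is unchanged. The case $\alpha=0$ is symmetric. Taking the larger of the two lower bounds completes the proof. ∎
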